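\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumptions}{Assumptions}
\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\Res}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\Proba}{\mathrm P}
\newcommand{\I}{\mathrm I}

\begin{document}

\title{\bf Identification and root-$n$ estimation of the logistic--Cox cure model with continuous covariates and an unspecified censoring copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cure models with dependent censoring usually place the copula of the survival and censoring times in a parametric family. We show that, in the logistic--Cox mixture cure model, a cure rate that varies with a continuous covariate can replace this assumption. Two settings are treated. In the first, one covariate affects the incidence but neither the censoring distribution nor the copula, which are otherwise unspecified, and the latency depends on at least one covariate. In the second, no covariate is excluded from the margins. The copula is then constant in the continuous covariates, censoring follows a transformation model with unknown link and baseline, and a non-collinearity condition involving at least two covariates holds. In both settings the cure rate, the hazard ratios and the baseline hazard during follow-up are identified for every twice continuously differentiable copula under which both outcomes remain observable. The covariates may be bounded and follow-up arbitrarily short. Under further smoothness, an estimator based on a suitable time window is root-$n$ consistent and asymptotically normal, although the copula is never estimated. Conversely, a constant cure rate can be unidentified even with unlimited follow-up.
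\end{abstract}

\section{Introduction}\label{sec:intro}

Many medical studies aim to determine how long patients remain free of an event and what proportion of them will escape it altogether. The \textit{mixture cure model} answers both questions by separating the \textit{incidence}, which is the probability of being susceptible, from the \textit{latency}, which is the survival distribution of the susceptibles. Its standard version combines a logistic incidence with a Cox latency \citep{KukChen,SyTaylor}; see \citet{Amico} for a review.

This model is usually fitted under independent censoring. That is reasonable for \textit{administrative censoring}, but doubtful when patients withdraw or die from other causes. Once the survival time $T$ may depend on the censoring time $C$, its distribution is not identified without further restrictions \citep{Tsiatis,Peterson}. Most remedies restrict the copula. It is known in \citet{ZhengKlein} and parametric in \citet{Czado}, \citet{Deresa} and \citet{Hiabu}. \citet{Tedesco} allows a nonparametric Archimedean copula, given a covariate that affects censoring only.

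Less is available when the copula is unspecified. \citet{LoWilke} obtain signs of covariate effects, \citet{Willems} obtain bounds on them, and \citet{Shih} identify the ratio of the effects of two covariates excluded from censoring. \citet{Lee} and \citet{LeeLewbel} identify regression effects in transformation and accelerated failure time models. The marginal distributions themselves are identified by \citet{Heckman} through a limit at time zero and covariate effects of unbounded range, and are estimated nonparametrically by \citet{Fermanian}. \citet{Abbring} remove the range condition under a frailty structure.

In cure models, the copula is assumed known by \citet{LiTiwari}. \citet{DVK} estimate its parameter in a fully parametric model with a bounded latency. \citet{DEVK} add covariates and administrative censoring, and observe that a continuous covariate can make the bounded latency unnecessary. They also find in simulations that their estimates change little when the wrong copula family is selected. These findings raise the question of whether, in a cure model with a continuous covariate, a copula family is needed at all.

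In this paper we show that it is not, for the logistic--Cox model and in each of two settings. In the first, one covariate acts on the incidence but is excluded from the censoring mechanism, and the latency coefficients are not all zero. In the second, the same covariates act on all margins, subject to non-collinearity, while the copula is constant and censoring follows a transformation model. The results are as follows.
\begin{itemize}
\item For every twice continuously differentiable copula that leaves both outcomes observable, the cure rate, the hazard ratios and the survival function during follow-up are identified. Follow-up may end long before the survival curve reaches a plateau (Theorems \ref{thm:id} and \ref{thm:A6}).
\item For sufficiently smooth distributions, these quantities can be estimated at the parametric rate. In the second setting, the time window used must start early enough, unless the copula is analytic (Theorem \ref{thm:est}).
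\item In the first setting, the latency remains identified when the incidence is nonparametric (Theorem \ref{thm:np}). On the other hand, a constant cure rate need not be identified (Theorem \ref{thm:neg}).
\end{itemize}
A varying cure fraction is therefore a source of information. We are not aware of an earlier root-$n$ estimator of a cure rate under dependent censoring with an unspecified copula.

Several of our tools are known. Differentiating the joint survival function with respect to the covariates is the starting point of \citet{Lee}, \citet{LeeLewbel} and \citet{Shih}. Eliminating an unknown function through its derivatives, and then averaging to recover the parametric rate, follows \citet{Horowitz}, with kernel calculations as in \citet{Newey}. That regression structure can identify a cure rate under independent censoring is shown by \citet{LiTaylorSy} and \citet{Hanin}. The new step is to prove that the resulting copula-free equation has a unique and non-degenerate solution, whatever the copula.

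Section \ref{sec:model} describes the model. Section \ref{sec:main} contains the results on identifiability and estimation, and Section \ref{sec:role} examines what the incidence model contributes. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{The model}\label{sec:model}

Let $T\in(0,\infty]$ be the survival time, $C<\infty$ the dependent censoring time and $A$ the administrative censoring time. Let $X\in\R^m$ be a vector of continuous covariates, without a constant term. We observe $(Y,\Delta_T,\Delta_C,X)$, where $Y=\min(T,C,A)$, $\Delta_T=\I(Y=T)$ and $\Delta_C=\I(Y=C)$. Discrete covariates can be conditioned on, so every component of the model may depend on them freely.

The survival time follows the mixture cure model
\begin{equation}\label{eq:T}
F_T(t|x)=\pi(x)\bigl[1-\exp\{-\Lambda(t)e^{\beta^\top x}\}\bigr],\qquad
\pi(x)=\frac{e^{\alpha_0+\alpha^\top x}}{1+e^{\alpha_0+\alpha^\top x}},
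\end{equation}
where $\Lambda$ is an unspecified continuous cumulative hazard with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. The cure rate is $1-\pi(x)$. The distribution function $F_C(\cdot|x)$ of $C$ is continuous and, as in \citet{DEVK},
\begin{equation}\label{eq:cop}
\Proba(T\le t,C\le c\,|\,X=x)=\C\{F_T(t|x),F_C(c|x)\,|\,x\}.
\end{equation}
The copula $\C$ is not assumed to belong to any family. Its partial derivatives in the first and second arguments are denoted by $h^1$ and $h^2$.

Some restriction on the censoring mechanism is unavoidable. We use either of the following.
\begin{description}
\item[Setting I (one exclusion).] Neither $F_C(\cdot|x)$ nor $\C(\cdot,\cdot|x)$ depends on $x_1$. No model is assumed for their dependence on $x_2,\dots,x_m$. The case $m=1$ is allowed.
\item[Setting II (no exclusion from the margins).] The copula does not depend on $x$, and
\[
F_C(t|x)=G\{B(t)+\gamma^\top x\},
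\]
where the vector $\gamma$ and the functions $G$ and $B$ are unknown. Both functions have continuous positive derivatives.
\end{description}
The censoring model of Setting II includes the Cox, proportional odds and accelerated failure time models.

We put $L=\log\Lambda$ and write the three predictors as
\[
p=\alpha_0+\alpha^\top x,\qquad q=L(t)+\beta^\top x,\qquad v=B(t)+\gamma^\top x .
\]
The following two known functions play a central role:
\begin{equation}\label{eq:M}
E(q)=\frac{\exp(e^q)-1}{e^q},\qquad M(p,q)=\frac{E(q)}{1+e^p}.
\end{equation}
Finally, $H(t|x)=\Proba(Y\le t|X=x)$, and $g_T(t|x)$ and $g_C(t|x)$ are the conditional sub-densities of $Y$ on $\{\Delta_T=1\}$ and $\{\Delta_C=1\}$. These three functions are determined by the law of the observations.

\section{Identifiability and parameter estimation}\label{sec:main}

We work on an interval $J\subset(0,\infty)$ of positive length and an open ball $\X\subset\R^m$. Both may be small.

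\subsection{Identifiability of the model}

\begin{Assumptions}\
\begin{itemize}
\item[A1.] $X$ has a positive density on $\X$. The variable $A>0$ is independent of $(T,C,X)$, and its distribution function $F_A$ is continuous and smaller than $1$ on $J$.
\item[A2.] On $J\times\X$, the functions $L$ and $F_C$ are continuously differentiable, with positive derivatives in $t$.
\item[A3.] For $(t,x)\in J\times\X$, the function $\C(\cdot,\cdot|\cdot)$ is twice continuously differentiable near the point $(F_T(t|x),F_C(t|x),x)$, and $h^1<1$ and $h^2<1$ at this point.
\item[A4.] (Setting I) $\alpha_1\ne0$ and $\beta\neq0$.
\item[A5.] (Setting II) The vectors $\alpha$ and $\beta$ are linearly independent, and $v$ is not an affine function of $(p,q)$ on $J\times\X$.
\item[A6.] (Setting II) For some $t\in J$, the function $g_C/\{g_TE(q)\}$ is not constant on $\X$.
\end{itemize}
\end{Assumptions}

Assumptions A1--A3 are regularity conditions, and they imply that $g_T$ and $g_C$ are positive. Assumptions A4 and A5 do not involve the copula. Assumption A5 requires $m\ge2$. It holds whenever $\alpha$, $\beta$ and $\gamma$ are linearly independent. For Weibull margins with shapes $k_U$ and $k_C$, written in proportional hazards form, its second part says that $\gamma/k_C-\beta/k_U$ is not a multiple of $\alpha$. Assumption A6 only rules out an exchange of the labels `cured' and `uncured', and Theorem \ref{thm:A6} shows that it is automatic when $J$ starts at zero.

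The analysis rests on an identity from which the copula, the link $G$ and the law of $A$ are all absent. Here $\nabla$ is the gradient in $x$.

\begin{Lemma}\label{lem:identity}
Assume A1--A3. In Setting II, with $d(t)=\gamma L'(t)/B'(t)$,
\begin{equation}\label{eq:key}
L'(t)\,\nabla H(t|x)=g_T(t|x)\,\{\beta+M(p,q)\,\alpha\}+g_C(t|x)\,d(t)\qquad\text{on }J\times\X .
\end{equation}
In Setting I, the first coordinate of \eqref{eq:key} holds with $d=0$.
\end{Lemma}

In Setting I, we always read \eqref{eq:key} and the expressions derived from it in this way: only the first coordinate is kept, and the term in $g_C$ is dropped.

The identity shows why the cure fraction matters. If $\alpha=0$, equation \eqref{eq:key} is unchanged when $(\beta,L,d)$ is replaced by $(\sigma\beta,\sigma L+\sigma_0,\sigma d)$. It then determines at most the ratios of the components of $\beta$, and no survival probability. The same is true in a Cox model without cure. If $\alpha\ne0$, the term $M(p,q)$ breaks this invariance. The difficulty in Setting II is that $g_C/g_T$ depends on the unknown copula, so that a change in $d$ might offset a change in $M$. The next theorem shows that this cannot happen.

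\begin{Theorem}[Identification]\label{thm:id}
Assume A1--A3, and either Setting I with A4, or Setting II with A5 and A6. Consider a second model \eqref{eq:T}--\eqref{eq:cop} in the same setting, which satisfies A1--A3 and has the same $H$, $g_T$ and $g_C$ on $J\times\X$. Then
\[
\tilde\alpha_0=\alpha_0,\qquad\tilde\alpha=\alpha,\qquad\tilde\beta=\beta,\qquad\tilde\Lambda=\Lambda\ \text{ on }J .
\]
In particular, the cure rate and $F_T(t|x)$, $t\in J$, are identified for every $x$. If A6 is dropped, the same holds except that $(\tilde\alpha_0,\tilde\alpha)=-(\alpha_0,\alpha)$ is not ruled out.
\end{Theorem}

\begin{Theorem}[Assumption A6]\label{thm:A6}
Assume Setting II, A1--A3 and A5.
\begin{itemize}
\item[a.] If $J=(0,t_1]$, then A6 holds. It therefore also holds on $[t_0,t_1]$ for all sufficiently small $t_0>0$.
\item[b.] If the copula is real analytic on $(0,1)^2$, then A6 holds whatever the interval $J$.
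\end{itemize}
\end{Theorem}

\begin{Remark}
Part b covers the Frank, Gumbel, Joe, Gaussian and strict Clayton copulas, their rotations and their finite mixtures. It concerns only the copula that generated the data: the competing copula in Theorem \ref{thm:id} need not be analytic. Neither theorem assumes a cure threshold, sufficient follow-up, or the absence of tail dependence.
\end{Remark}

\subsection{Parameter estimation}\label{sec:est}

Let $(Y_i,\Delta_{Ti},\Delta_{Ci},X_i)$, $i=1,\dots,n$, be an i.i.d.\ sample, and let $J=[t_0,t_1]$. The estimator fits \eqref{eq:key} by least squares in three steps.

\textit{Step 1: smoothing.} Let $K$ be a twice continuously differentiable kernel of order $s$ with compact support. Write $K_b$ for its rescaling with bandwidth $b$, taken as a product kernel when the argument is a vector. With $w_i(x)=K_b(x-X_i)/\sum_jK_b(x-X_j)$, define
\[
\hat H(t|x)=\sum_iw_i(x)\I(Y_i\le t),\qquad \hat g_T(t|x)=\sum_iw_i(x)K_b(t-Y_i)\Delta_{Ti},
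\]
and define $\hat g_C$ in the same way.

\textit{Step 2: elimination of $d$ and $L$.} Let $\omega$ be a smooth function on $\R^m$ that is positive on $\X$ and zero elsewhere, and let $\langle f_1,f_2\rangle=\int f_1^\top f_2\,\omega\,dx$, with norm $\|\cdot\|$. In Setting II, the term $g_Cd$ is removed by the projection
\[
\hat\Pi_tf=f-\hat g_C(t|\cdot)\,\frac{\int f\,\hat g_C(t|\cdot)\,\omega\,dx}{\int\hat g_C(t|\cdot)^2\,\omega\,dx}.
\]
In Setting I, $\hat\Pi_t$ is the identity. For $\theta=(\alpha_0,\alpha,\beta)$ and $l\in\R$, put
\[
\hat\Gamma_t=\hat\Pi_t\nabla\hat H(t|\cdot),\qquad
\hat W_t(\theta,l)=\hat\Pi_t\bigl[\hat g_T(t|x)\{\beta+M(\alpha_0+\alpha^\top x,\,l+\beta^\top x)\,\alpha\}\bigr].
\]
The population versions satisfy $L'(t)\Gamma_t=W_t\{\theta,L(t)\}$. For $\vartheta=(\theta,l_0)$, let $\hat L_\vartheta$ be the solution of the scalar equation
\begin{equation}\label{eq:ode}
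\hat L_\vartheta(t)=l_0+\int_{t_0}^t\operatorname{clip}\left(\frac{\langle\hat\Gamma_z,\hat W_z\{\theta,\hat L_\vartheta(z)\}\rangle}{\|\hat\Gamma_z\|^2}\right)dz ,
\end{equation}
where $\operatorname{clip}$ is the projection onto a fixed interval $[c_-,c_+]\subset(0,\infty)$.

\textit{Step 3: minimisation.} Let $\hat\vartheta=(\hat\theta,\hat l_0)$ minimise
\[
\hat Q(\vartheta)=\int_J\bigl\|\hat L_\vartheta'(t)\,\hat\Gamma_t-\hat W_t\{\theta,\hat L_\vartheta(t)\}\bigr\|^2dt
\]
over a compact set $\Theta\subset\R^{2m+2}$, and set $\hat\Lambda=\exp(\hat L_{\hat\vartheta})$. If a denominator vanishes, the estimator is defined arbitrarily.

\begin{Theorem}[Asymptotic normality]\label{thm:est}
Assume A1--A3 on $J=[t_0,t_1]$, and either Setting I with A4, or Setting II with A5 and A6. Assume also that:
\begin{itemize}
\item[(i)] for an integer $s\ge m+3$, the functions $H$, $g_T$, $g_C$ and the density $f_X$ of $X$ are $s+1$ times continuously differentiable, and $f_X>0$, on a neighbourhood of $J\times\overline\X$;
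\item[(ii)] $b=n^{-c}$ with $1/(2s)<c<1/(2m+4)$;
\item[(iii)] the true value of $(\theta,L(t_0))$ is interior to $\Theta$, and $c_-<L'<c_+$ on $J$.
\end{itemize}
Then, for every $t\in J$, there is a bounded function $\psi_t$ with mean zero such that
\[
\sqrt n\begin{pmatrix}\hat\theta-\theta\\ \hat\Lambda(t)-\Lambda(t)\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\psi_t(Y_i,\Delta_{Ti},\Delta_{Ci},X_i)+o_{\Proba}(1).
\]
Consequently, for every $x$, the plug-in estimators of the cure rate $1-\pi(x)$ and of $F_T(t|x)$ are root-$n$ consistent and asymptotically normal.
\end{Theorem}

The theorem does not assume that an information matrix is non-singular. This property is proved in Lemma \ref{lem:linear}, for every copula satisfying A3. The form of the influence function is given in \eqref{eq:if}.

\section{The role of the incidence model}\label{sec:role}

Two features of the incidence have been used: it varies with $x$, and it is logistic. In Setting I, the variation alone identifies the latency and the relative incidence along $x_1$.

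\begin{Theorem}[Unspecified incidence]\label{thm:np}
Consider Setting I and A1--A3 with $J=(0,t_1)$, and let $\pi$ in \eqref{eq:T} be an unspecified continuously differentiable function with values in $(0,1]$. Assume that $\beta\neq0$ and that $\partial\pi/\partial x_1$ is not identically zero on $\X$. Then $\beta$, the function $\Lambda$ on $J$ and the function $\partial\log\pi/\partial x_1$ on $\X$ are identified. If the model also imposes
\begin{equation}\label{eq:origin}
\lim_{t\to0}h^1\{F_T(t|x),F_C(t|x)\,|\,x\}=0\qquad\text{for all }x\in\X,
\end{equation}
then $\pi$ is identified on $\X$.
\end{Theorem}

Condition \eqref{eq:origin} is assumption A3 of \citet{DEVK}. The next result shows that some device, such as this condition or the logistic link, is needed to fix the level of the incidence.

\begin{Theorem}[Non-identification]\label{thm:neg}
Consider either setting, A1--A3 and any incidence function. Suppose that, for constants $\bar\pi<1$ and $\varepsilon,\eta\in(0,1]$ and for all $x$ in the support of $X$, we have $\pi(x)\le\bar\pi$, $F_C(\cdot|x)\ge\eta F_T(\cdot|x)$, and the copula has a density bounded below by $\varepsilon$. Let $1\le c\le1+\varepsilon\eta(1-\bar\pi)/2$. Then there is a model in the same setting, satisfying A1--A3, with incidence $c\pi$ and with the same latency, the same $F_C$ and the same law of $(Y,\Delta_T,\Delta_C,X)$.
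\end{Theorem}

The hypotheses hold, for example, for a Frank or independence copula with exponential margins and bounded covariates. If $\alpha=0$, then $c\pi$ is again logistic. A constant cure rate is therefore not identified in these cases, however long the follow-up, and the requirement $\alpha\neq0$ contained in A4 and A5 cannot be removed.

\section{Discussion and future research}\label{sec:disc}

In the two settings considered, the logistic--Cox cure model can be fitted at the parametric rate without choosing a copula family. The results concern the distribution of $T$. We do not claim to identify the whole copula or Kendall's tau, since the data visit only part of the unit square.

The conclusions rely on the proportional hazards form of the latency and, for root-$n$ estimation, on the logistic link. The asymptotics are pointwise. In view of Theorem \ref{thm:neg}, poor precision should be expected when $\alpha$ is close to zero, and a short window or a narrow covariate range is likely to have a similar effect. We have not studied the finite-sample behaviour of the estimator, and we do not claim that it is efficient.

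Several questions remain open. These include the efficiency bound, weaker smoothness conditions, other latency models, and a description of the copulas for which identification survives in Setting II when A5 fails.

\appendix
\setcounter{section}{1}
\setcounter{Lemma}{0}
\section*{Appendix: Proofs}

We write $y=e^q$, $\pi=\pi(p)=e^p/(1+e^p)$ and $u=u(p,q)=\pi(p)(1-e^{-y})$, so that $F_T(t|x)=u$. Subscripts $p,q$ on $u$ and $M$, and $u,v$ on $\Psi$, denote partial derivatives. Direct calculation gives
\begin{equation}\label{eq:der}
u_q=u/E(q),\qquad u_p=Mu_q,\qquad M_p=-\pi M,\qquad M_q=(y-1)M+1-\pi .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
We have $1-H=(1-F_A)\{1-F_T-F_C+\C(F_T,F_C|x)\}$. Conditioning on $T$ or on $C$, as in Appendix B of \citet{DEVK}, gives
\begin{equation}\label{eq:sub}
g_T=(1-F_A)(1-h^1)\,\partial_tF_T,\qquad g_C=(1-F_A)(1-h^2)\,\partial_tF_C .
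\end{equation}
If the copula does not depend on $x_j$, the chain rule therefore yields
\begin{equation}\label{eq:chain}
\partial_{x_j}H=g_T\,\frac{\partial_{x_j}F_T}{\partial_tF_T}+g_C\,\frac{\partial_{x_j}F_C}{\partial_tF_C}.
\end{equation}
By \eqref{eq:der}, the first ratio is $(\beta_j+M\alpha_j)/L'$. The second is $\gamma_j/B'$ in Setting II, and it is zero for $j=1$ in Setting I.
\end{proof}

\subsection*{Two auxiliary lemmas}

The first lemma shows that the function $M(p,q)$ determines its two arguments.

\begin{Lemma}\label{lem:rigid}
Let $p$ and $q$ be non-constant affine functions on $\R^m$, and let $\tilde p,\tilde q,\dot p,\dot q$ be affine functions.
\begin{itemize}
\item[a.] If $c_0+c_1M(p,q)=c_2M(\tilde p,\tilde q)$ on a non-empty open set and $c_1\ne0$, then $\tilde p=p$, $\tilde q=q$ and $c_2=c_1$.
\item[b.] If $c_0+c_1M+M_p\dot p+M_q\dot q=0$ on a non-empty open set, then $\dot p=\dot q=0$ and $c_1=0$.
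\end{itemize}
\end{Lemma}

\begin{proof}
By analyticity, both identities hold on $\R^m$. Choose a direction $e$ in which $q$ has slope $1$ and $p$ has a non-zero slope. It suffices to work on an arbitrary line $z\mapsto x_0+ze$. A finite sum of terms $cz^je^{\lambda z}$ is either identically zero or, for some $N$ and all large $z$, at least $e^{-Nz}$ in absolute value. In contrast, $\log E(q)\sim e^q$ grows exponentially as $z\to\infty$.

a. The logarithm of the absolute value of the left side is asymptotic to $e^q$. The right side is bounded unless $c_2\neq0$ and $\tilde q\to\infty$, and in that case the corresponding logarithm is asymptotic to $e^{\tilde q}$. Hence $\tilde q=q$, and
\[
\{c_2(1+e^p)-c_1(1+e^{\tilde p})\}E(q)=c_0(1+e^p)(1+e^{\tilde p}).
\]
By the growth comparison above, the term in braces is identically zero. Since $p$ is not constant, $c_2=c_1$ and $\tilde p=p$.

b. By \eqref{eq:der}, the identity reads $M\{c_1-\pi\dot p+(y-1)\dot q\}=-c_0-(1-\pi)\dot q$. After multiplication by $(1+e^p)^2$, the same comparison shows that the term in braces is identically zero. Then $y\dot q=O(z)$, so $\dot q=0$. This leaves $\dot p=c_1(1+e^{-p})$, which is affine only if $c_1=0$.
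\end{proof}

The second lemma describes what an unknown copula can contribute in Setting II. Put $\Psi(u,v)=u+G(v)-\C\{u,G(v)\}$ and $R=g_C/g_T$. By \eqref{eq:der} and \eqref{eq:sub},
\begin{equation}\label{eq:R}
\frac{R(t,x)}{E(q)}=\frac{B'(t)}{L'(t)}\,\rho(u,v),\qquad\text{where }\rho=\frac{\Psi_v}{u\Psi_u}>0 .
\end{equation}
For a fixed $u\in(0,1)$, the corresponding level curve of $u(p,q)$ has the analytic parametrisation
\begin{equation}\label{eq:curve}
q=\log y,\qquad p=\log\frac{u}{1-u-e^{-y}},\qquad y>-\log(1-u).
\end{equation}
Along this curve, $p$ is a non-constant analytic function of $e^{-y}$ near $0$, and $p=p_u+O(e^{-y})$ with $p_u=\log\{u/(1-u)\}$. Since $q\to\infty$ while $p$ converges, no non-zero linear form in $(p,q)$ is constant on an arc of the curve.

\begin{Lemma}\label{lem:curve}
Assume Setting II, A1--A3 and A5. Let $Z$ be real analytic on $\R^2$, and suppose that $Z(p,q)=c(t)R(t,x)$ on $J\times\X$, where $c$ is nowhere zero. Then there are constants $\lambda_1,\lambda_2$ and a non-empty open interval $I\subset(0,1)$ such that, for each $u\in I$ and some $a_u\neq0$,
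\begin{equation}\label{eq:sep}
Z(p,q)/E(q)=a_u\,e^{\lambda_1p}\,y^{\lambda_2}\qquad\text{along the whole curve \eqref{eq:curve}}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $N=Z/E$. By \eqref{eq:R}, $N(p,q)=k(t)\rho(u,v)$, where $k$ is nowhere zero. It is continuous because $k=N/\rho$. By analyticity, it suffices to obtain \eqref{eq:sep} on an arc of each level curve that meets some open rectangle.

Suppose first that $\gamma=0$ or that $\gamma$ is not in the span of $\alpha$ and $\beta$. Then $(p,q)$ can range over an open rectangle while $t$ and $v$ are held fixed. On this rectangle $N$ is a function of $u$, and \eqref{eq:sep} holds with $\lambda_1=\lambda_2=0$.

Otherwise $v=w(p,q)+\zeta(t)$, where $w$ is a non-zero linear form and $\zeta$ is continuously differentiable. By A5, $\zeta$ is not constant. On a subinterval where $\zeta'\ne0$, we can write $\log|k(t)|=f(\zeta)$, and the range of $(p,q,\zeta)$ contains an open box $P\times S$. Take two points $z,z'\in P$ on the same level curve, and let $\delta=w(z)-w(z')$. The points $(z,\zeta)$ and $(z',\zeta+\delta)$ give the same $(u,v)$. Hence
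\[
\log|N(z)|-\log|N(z')|=f(\zeta)-f(\zeta+\delta)\qquad\text{whenever }\zeta,\zeta+\delta\in S .
\]
The left side does not involve $\zeta$, and $\delta$ can take any value near $0$. The continuous function $f$ is therefore affine on $S$, with slope $-\lambda$ say. It follows that $Ne^{-\lambda w}$ is locally constant along the level curves in $P$, which gives \eqref{eq:sep}.
\end{proof}

The limits $y\to\infty$ taken below are applied only to the explicit analytic functions in \eqref{eq:sep}. They require no data outside $J\times\X$.

\subsection*{Uniqueness of the solution of equation \eqref{eq:key}}

\begin{Lemma}\label{lem:global}
Assume A1--A3, and either Setting I with A4 or Setting II with A5. Suppose that $(\tilde\alpha_0,\tilde\alpha,\tilde\beta,\tilde L,\tilde d)$ satisfies \eqref{eq:key} with the true $H,g_T,g_C$. Here $\tilde L$ has a continuous positive derivative and, in Setting II, $\tilde d:J\to\R^m$ is arbitrary. Then $\tilde\beta=\beta$ and $\tilde L=L$ on $J$. Moreover, either $\tilde p=p$, or we are in Setting II, $\tilde p=-p$ and A6 fails.
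\end{Lemma}

\begin{proof}
Let $\sigma(t)=\tilde L'(t)/L'(t)>0$ and $\tilde M=M(\tilde p,\tilde q)$. In Setting I, the two versions of \eqref{eq:key} give $\sigma(t)(\beta_1+M\alpha_1)=\tilde\beta_1+\tilde M\tilde\alpha_1$, and Lemma \ref{lem:rigid}a applies at each $t$. In Setting II, they give
\begin{equation}\label{eq:diff}
\sigma(t)(\beta+M\alpha)-\tilde\beta-\tilde M\tilde\alpha=R(t,x)D(t),\qquad D=\tilde d-\sigma d .
\end{equation}
Call $t$ \textit{regular} if some vector $e$ satisfies $e^\top D(t)=0$ and $e^\top\alpha\ne0$. If $t$ is not regular, then $D(t)=c(t)\alpha$ with $c(t)\neq0$.

\textit{Case 1: some $t$ is regular.} At every regular $t$, multiply \eqref{eq:diff} by $e^\top$ and apply Lemma \ref{lem:rigid}a. This gives $\tilde p=p$, $\tilde\beta=\beta$, $\tilde L(t)=L(t)$ and $\sigma(t)=1$. At any other $t$, equation \eqref{eq:diff} now shows that $\{\sigma(t)-1\}\beta$ is a multiple of $\alpha$, so again $\sigma(t)=1$. Hence $\tilde L=L$ on $J$.

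\textit{Case 2: no $t$ is regular.} Then $\sigma(t)\beta-\tilde\beta-\tilde M\tilde\alpha$ is always a multiple of $\alpha$. If $\tilde\alpha\ne0$, the function $\tilde M$ is not constant in $x$: this is clear when $\tilde\beta=0$, and otherwise $\tilde M$ is analytic and unbounded on $\R^m$. Therefore $\tilde\alpha=\kappa\alpha$, the function $\sigma$ is constant, and $\tilde\beta=\sigma\beta+\nu\alpha$, for some constants $\kappa$ and $\nu$. As $\tilde L'=\sigma L'$, there are constants $\kappa_0,\sigma_0$ with
\[
\tilde p=\kappa p+\kappa_0,\qquad\tilde q=\sigma q+\nu p+\sigma_0 .
\]
Equation \eqref{eq:diff} becomes $Z=c(t)R$, where $Z=\sigma M-\kappa\tilde M-\nu$ is analytic in $(p,q)$. By Lemma \ref{lem:curve}, along the curve \eqref{eq:curve} with $u\in I$,
\begin{equation}\label{eq:dagger}
\kappa\{1-\pi(\tilde p)\}E(\tilde q)+\nu=E(q)\bigl[\sigma\{1-\pi(p)\}-a_ue^{\lambda_1p}y^{\lambda_2}\bigr].
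\end{equation}

Let $y\to\infty$. If $\lambda_2\ne0$, the square bracket is asymptotic to a non-zero multiple of $y^{\max(\lambda_2,0)}$. If $\lambda_2=0$, it is an analytic function of $e^{-y}$, and it is not identically zero because $1-\pi(p)$ is not an exponential function of $p$. It is then asymptotic to a non-zero multiple of $e^{-jy}$ for an integer $j\ge0$. Since $E(q)\sim e^y/y$, there are two possibilities for the right side of \eqref{eq:dagger}. Either it tends to zero through non-zero values, or the logarithm of its absolute value is asymptotic to $y$.

The left side is constant if $\kappa=0$, which matches neither possibility. So $\kappa\neq0$, and the logarithm of its absolute value is asymptotic to $y^\sigma\exp(\nu p_u+\sigma_0)$. Hence $\sigma=1$ and $\nu p_u+\sigma_0=0$. As this holds for all $u\in I$, we get $\nu=\sigma_0=0$. Thus $\tilde q=q$, that is, $\tilde\beta=\beta$ and $\tilde L=L$.

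Equation \eqref{eq:dagger} now reads
\[
\{1-\pi(p)\}-\kappa\{1-\pi(\kappa p+\kappa_0)\}=a_ue^{\lambda_1p}y^{\lambda_2}.
\]
The left side is analytic in $e^{-y}$, so $\lambda_2=0$. The identity then extends to all $p\in\R$, and its left side is bounded, so $\lambda_1=0$. Differentiation gives $\pi'(p)=\kappa^2\pi'(\kappa p+\kappa_0)$. Comparing the height and the location of the maxima yields $\kappa=\pm1$ and $\kappa_0=0$. The value $\kappa=1$ would give $a_u=0$. Hence $\tilde p=-p$. In this case $Z=M+\tilde M=E(q)$, so that $R/E(q)=1/c(t)$ and A6 fails.
\end{proof}

For estimation we need the same statement for the linearised equation. Here A6 is not required.

\begin{Lemma}\label{lem:linear}
Assume A1--A3, and either Setting I with A4 or Setting II with A5. Let $\dot L$ be continuously differentiable on $J$, and put $\dot p=\dot\alpha_0+\dot\alpha^\top x$, $\dot q=\dot L(t)+\dot\beta^\top x$ and $\dot M=M_p\dot p+M_q\dot q$. Suppose that, for some function $\dot d$ of $t$,
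\begin{equation}\label{eq:lin}
\dot L'\,\nabla H=g_T(\dot\beta+M\dot\alpha+\dot M\alpha)+g_C\,\dot d\qquad\text{on }J\times\X .
\end{equation}
Then $\dot\alpha_0=0$, $\dot\alpha=\dot\beta=0$ and $\dot L=0$.
\end{Lemma}

\begin{proof}
Let $\sigma=\dot L'/L'$, which may now have any sign. By \eqref{eq:key},
\[
\sigma(t)(\beta+M\alpha)-\dot\beta-M\dot\alpha-\dot M\alpha=R(t,x)D(t),\qquad D=\dot d-\sigma d .
\]
In Setting I this is a scalar equation with $D=0$, and Lemma \ref{lem:rigid}b applies at each $t$.

In Setting II, define regular times as before, and suppose that one exists. At every regular $t$, Lemma \ref{lem:rigid}b gives $\dot p=0$, $\dot\beta=0$, $\dot L(t)=0$ and $\sigma(t)=0$. At any other $t$, the vector $\sigma(t)\beta$ is then a multiple of $\alpha$, so $\sigma(t)=0$. Hence $\dot L=0$, as required.

It remains to exclude the case in which no $t$ is regular. Arguing as before, $\sigma$ is constant, $\dot\alpha=\kappa\alpha$ and $\dot\beta=\sigma\beta+\nu\alpha$. Thus $\dot p=\kappa p+\kappa_0$ and $\dot q=\sigma q+\nu p+\sigma_0$. Lemma \ref{lem:curve} applies to $Z=(\sigma-\kappa)M-\nu-\dot M$. Together with \eqref{eq:der}, it gives
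\begin{equation}\label{eq:ddagger}
(1-\pi)\{\sigma-\kappa+\pi\dot p-(y-1)\dot q\}-\frac{\nu+(1-\pi)\dot q}{E(q)}=a_ue^{\lambda_1p}y^{\lambda_2}
\end{equation}
along the curve \eqref{eq:curve}, for $u\in I$. Up to exponentially small terms as $y\to\infty$, this says that
\[
(1-u)\bigl\{\sigma-\kappa+u(\kappa p_u+\kappa_0)-(y-1)(\sigma\log y+\nu p_u+\sigma_0)\bigr\}=a_ue^{\lambda_1p_u}y^{\lambda_2}.
\]
Both sides are finite combinations of terms $y^\lambda(\log y)^j$, so the equality is exact. The term $y\log y$ gives $\sigma=0$.

If $\lambda_2=1$, the constant term gives $\pi(p_u)(\kappa p_u+\kappa_0)+\nu p_u+\sigma_0-\kappa=0$ for all $p_u$ in an interval. Since $\pi$ is not a rational function, $\kappa=\kappa_0=0$, and then $\nu=\sigma_0=0$. Thus $Z=0$, which contradicts $a_u\ne0$.

If $\lambda_2\neq1$, the term in $y$ gives $\nu p_u+\sigma_0=0$ for all $u\in I$. Hence $\nu=\sigma_0=0$, and $a_u\ne0$ forces $\lambda_2=0$. Equation \eqref{eq:ddagger} becomes
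\[
\{1-\pi(p)\}\{\pi(p)(\kappa p+\kappa_0)-\kappa\}=a_ue^{\lambda_1p},
\]
and it extends to all $p\in\R$. The left side is bounded on $\R$ and tends to zero as $p\to\infty$. This again contradicts $a_u\ne0$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By Lemma \ref{lem:identity}, both models satisfy \eqref{eq:key} with the same $H$, $g_T$ and $g_C$. The result follows from Lemma \ref{lem:global}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A6}]
Suppose that A6 fails. By \eqref{eq:R}, there is a function $k>0$ such that
\begin{equation}\label{eq:switch}
k(t)\,\Psi_v(u,v)=u\,\Psi_u(u,v)\qquad\text{on }J\times\X .
\end{equation}
The vector $\nabla u=u_q(\beta+M\alpha)$ is never zero, and it is a multiple of $\gamma$ for at most one value of $M$. Moreover, $M$ is analytic and non-constant in $x$. Hence, on a dense subset of $J\times\X$, there is a direction $e$ with $e^\top\gamma=0$ and $e^\top\nabla u\neq0$. Moving $x$ in this direction changes $u$ while $t$ and $v$ stay fixed.

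a. Differentiating \eqref{eq:switch} in the direction $e$ gives $\partial_u(u\Psi_u)=k\Psi_{uv}$. Also $\partial_v(u\Psi_u)=u\Psi_{uv}$. The copula density is non-negative, so $\Psi_{uv}\le0$. Since $u$ and $v$ increase with $t$, the derivative of $u\Psi_u$ with respect to $t$ is non-positive on the dense set, and by continuity everywhere. For fixed $x$, the function $t\mapsto u\Psi_u$ is thus positive and non-increasing on $(0,t_1]$. But $u\Psi_u\le u\to0$ as $t\to0$, which is a contradiction.

b. Equation \eqref{eq:switch} holds for an interval of values of $u$ with $t$ and $v$ fixed. By analyticity it holds for all $u\in(0,1)$. As $u$ decreases to $0$, the right side tends to zero. The left side stays bounded away from zero, because $\Psi_v$ is positive on that interval and non-increasing in $u$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\xi=(\nabla H,g_T,g_C)$, regarded as an element of the space of bounded measurable functions on $J\times\overline\X$ with the supremum norm. Write $\xi_0$ and $\vartheta_0$ for the true values. Steps 2 and 3 of Section \ref{sec:est} define, for any $\xi$ near $\xi_0$, a solution $L_{\vartheta,\xi}$ of \eqref{eq:ode}, a residual
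\[
\Res(\vartheta,\xi)=L'_{\vartheta,\xi}(t)\,\Gamma_t-W_t\{\theta,L_{\vartheta,\xi}(t)\}
\]
and a criterion $Q(\vartheta,\xi)=\int_J\|\Res\|^2dt$.

\textit{Kernel rates.} The components of $\hat\xi$ are smooth functions of kernel averages that estimate $f_X$, $f_XH$, their gradients in $x$, $f_Xg_T$ and $f_Xg_C$. Each average has bias $O(b^s)$ uniformly. Its summands are $O(b^{-m-1})$ and have variance $O(b^{-m-2})$. Bernstein's inequality on a grid of polynomial size gives the usual uniform bound (see also \citealp{Einmahl}):
\begin{equation}\label{eq:rate}
\|\hat\xi-\xi_0\|_\infty=O_{\Proba}\Bigl\{b^s+\sqrt{\log n/(nb^{m+2})}\Bigr\}=o_{\Proba}(n^{-1/4}).
\end{equation}
The same bound holds for each kernel average. By (ii), we also have $b^s=o(n^{-1/2})$.

\textit{Consistency.} At the true values, $L'\Gamma_t=W_t$ by Lemma \ref{lem:identity}. We have $W_t\ne0$: in Setting II the direction of $\beta+M\alpha$ varies with $x$, and in Setting I the function $\beta_1+M\alpha_1$ is not constant. By compactness of $J$, all denominators are bounded away from zero for $\xi$ near $\xi_0$. The integrand in \eqref{eq:ode} is bounded and locally Lipschitz in $(\theta,l,\xi)$, uniformly in time. By Gronwall's inequality, the solution is unique, and $Q$ is continuous in $\vartheta$ and, uniformly over $\Theta$, continuous in $\xi$ at $\xi_0$.

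By (iii), $L_{\vartheta_0,\xi_0}=L$, so $Q(\vartheta_0,\xi_0)=0$. Conversely, if $Q(\vartheta,\xi_0)=0$, then the corresponding coefficients and the function $L_{\vartheta,\xi_0}$ satisfy \eqref{eq:key} for some $\tilde d$. This function has a continuous positive derivative, so Lemma \ref{lem:global} gives $\vartheta=\vartheta_0$. As $\Theta$ is compact, $\hat\vartheta\to\vartheta_0$ in probability.

\textit{Linearisation.} Near $(\vartheta_0,\xi_0)$ the clipping is inactive. The solution of \eqref{eq:ode}, and hence $\Res$, then depends smoothly on $(\vartheta,\xi)$ in the Fr\'echet sense. This follows from the implicit function theorem, since the linearised Volterra equation is uniquely solvable.

If $\partial_\vartheta\Res$ vanishes in a direction $\dot\vartheta$ at $(\vartheta_0,\xi_0)$, then \eqref{eq:lin} holds for some $\dot d$, with $\dot L(t_0)=\dot l_0$. Lemma \ref{lem:linear} gives $\dot\vartheta=0$. The matrix $\mathcal I=\int_J\langle\partial_\vartheta\Res,\partial_\vartheta\Res\rangle\,dt$ is therefore positive definite. Since $\Res(\vartheta_0,\xi_0)=0$, the Hessian of $Q$ in $\vartheta$ is $2\mathcal I$. The equation $\partial_\vartheta Q=0$ thus has a locally unique smooth solution $\vartheta(\xi)$, and $\hat\vartheta=\vartheta(\hat\xi)$ with probability tending to one. By \eqref{eq:rate}, both $\hat\vartheta-\vartheta_0$ and $\hat L_{\hat\vartheta}(t)-L(t)$ equal their first-order terms, denoted by $\dot\vartheta=(\dot\theta,\dot l_0)$ and $\dot L(t)$, up to $o_{\Proba}(n^{-1/2})$.

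To describe these terms, put
\[
\epsilon=L'\,\nabla(\hat H-H)-(\hat g_T-g_T)(\beta+M\alpha)-(\hat g_C-g_C)\,d .
\]
By \eqref{eq:key}, $L'\hat\Gamma_t-\hat W_t\{\theta,L(t)\}=\hat\Pi_t\epsilon$. The first-order term of the residual is therefore
\[
\dot\Res=\Pi_t\epsilon+\dot L'\,\Gamma_t-\partial_lW_t\,\dot L-\partial_\theta W_t\,\dot\theta .
\]
Linearising \eqref{eq:ode} and the first-order condition gives
\[
\langle\Gamma_t,\dot\Res\rangle=0,\qquad\dot L(t_0)=\dot l_0,\qquad\int_J\langle\partial_\vartheta\Res,\dot\Res\rangle\,dt=0 .
\]
The first two relations form a scalar linear differential equation for $\dot L$. After substitution of its solution, the third is a linear system for $\dot\vartheta$ with matrix $\mathcal I$. The projection $\Pi_t$ is self-adjoint and fixes $\Gamma_t$ and $\partial_\vartheta\Res$, so $\epsilon$ enters only through time integrals of $\langle\Gamma_t,\epsilon\rangle$ and $\langle\partial_\vartheta\Res,\epsilon\rangle$. Hence $\dot L(t)$ and each component of $\dot\vartheta$ have the form
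\begin{equation}\label{eq:functional}
\int_J\int_\X w(z,x)^\top\epsilon(z,x)\,dx\,dz .
\end{equation}
Here $w$ is deterministic and contains the factor $\omega(x)$. Both $w$ and its derivatives in $x$ are bounded, continuous in $x$ and piecewise continuous in $z$.

\textit{Influence function.} Integration by parts replaces the term in $\nabla(\hat H-H)$ in \eqref{eq:functional} by $-\iint L'(\operatorname{div}_xw)(\hat H-H)$, without boundary terms. Let $\hat f_X$ be the kernel density estimator of $f_X$. By \eqref{eq:rate},
\[
\hat H-H=(\hat f_X\hat H-\hat f_XH)/f_X+o_{\Proba}(n^{-1/2})
\]
uniformly, and similarly for $\hat g_T$ and $\hat g_C$. Up to $o_{\Proba}(n^{-1/2})$, expression \eqref{eq:functional} is thus an average of i.i.d.\ terms with mean $O(b^s)=o(n^{-1/2})$. As $b\to0$, these terms converge boundedly and almost surely to
\begin{equation}\label{eq:if}
\psi=-\frac{\phi-\mathrm E(\phi|X)}{f_X(X)},
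\end{equation}
where $\psi=0$ for $X\notin\X$ and, with $M$ evaluated at $(Y,X)$,
\[
\phi=\int_JL'(z)\operatorname{div}_xw(z,X)\,\I(Y\le z)\,dz+\I(Y\in J)\,w(Y,X)^\top\{\Delta_T(\beta+M\alpha)+\Delta_C\,d(Y)\}.
\]
The variance of the difference between each term and its limit tends to zero. By Chebyshev's inequality, \eqref{eq:functional} equals the sample mean of $\psi$ up to $o_{\Proba}(n^{-1/2})$. The central limit theorem and the delta method complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Put $r=e^{\beta^\top x}$ and $\chi(x)=r^{-1}\,\partial\log\pi(x)/\partial x_1$. By \eqref{eq:chain},
\[
\partial_{x_1}H/g_T=\{\beta_1\Lambda+\chi(x)(e^{\Lambda r}-1)\}/\Lambda' .
\]
Consider a second model with the same observable functions. Use $s=\Lambda(t)$ as the time variable and write $\tilde\Lambda=\varphi(s)$, so that $\varphi'>0$ and $\varphi(0+)=0$. Then
\begin{equation}\label{eq:np}
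\chi(x)(e^{sr}-1)-\tilde\chi(x)\,\frac{e^{\varphi(s)\tilde r}-1}{\varphi'(s)}=\delta(s),\qquad\delta(s)=\tilde\beta_1\frac{\varphi(s)}{\varphi'(s)}-\beta_1s .
\end{equation}

We first show that $\delta=0$. Otherwise, let $S$ be a connected component of $\{\delta\ne0\}$, take $s_1<s_2<s_3$ in $S$, and write $\varphi_i=\varphi(s_i)$. By \eqref{eq:np}, the determinant with rows
\[
\bigl(\delta(s_i),\ e^{s_ir}-1,\ (e^{\varphi_i\tilde r}-1)/\varphi'(s_i)\bigr),\qquad i=1,2,3,
\]
vanishes on $\X$, and so on $\R^m$ by analyticity. That is,
\begin{equation}\label{eq:det}
\sum_{i\ne j}c_{ij}(e^{s_ir}-1)(e^{\varphi_j\tilde r}-1)=0,\qquad\text{with all }c_{ij}\neq0 .
\end{equation}

If $\tilde\beta=0$, the linear independence of the functions $r\mapsto e^{s_ir}-1$ makes the first and third columns proportional. By \eqref{eq:np}, the ratio $(e^{s_2r}-1)/(e^{s_1r}-1)$ is then constant on the open set $\{\chi\ne0\}$. This is impossible because $\beta\ne0$.

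If $\tilde\beta\notin\{0,\beta\}$, choose $e$ with $\beta^\top e=1$ and $\sigma=\tilde\beta^\top e\notin\{0,1\}$. On the line $\R e$ we have $\tilde r=r^\sigma$. Let $r\to\infty$. The term $(i,j)=(2,3)$ dominates \eqref{eq:det} if $\sigma>1$, and the term $(3,2)$ dominates if $0<\sigma<1$. If $\sigma<0$, the coefficient of $e^{s_3r}-1$ is a non-zero analytic function of $\tilde r$. It is therefore of the exact order of a power of $r$, and this part of the sum dominates. Each case contradicts \eqref{eq:det}.

Hence $\tilde\beta=\beta$. The largest exponent in \eqref{eq:det} must cancel, so $s_3+\varphi_2=s_2+\varphi_3$. As $s_2<s_3$ are arbitrary in $S$, we get $\varphi(s)=s+c$ and $\delta=\beta_1c$ on $S$. Since $\delta$ is continuous and equal to a non-zero constant on $S$, this component is the whole interval $\Lambda(J)$. Then $\varphi(0+)=0$ gives $c=0$, which is a contradiction.

So $\delta=0$. For any $s_1<s_2$, equation \eqref{eq:np} gives
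\[
\frac{e^{s_2r}-1}{e^{s_1r}-1}=\frac{\varphi'(s_1)}{\varphi'(s_2)}\cdot\frac{e^{\varphi_2\tilde r}-1}{e^{\varphi_1\tilde r}-1}
\]
on $\{\chi\neq0\}$, and hence on $\R^m$. Comparing growth along each line $\R e$ with $\beta^\top e=1$ yields $\tilde\beta^\top e=1$ and $\varphi_2-\varphi_1=s_2-s_1$. Thus $\tilde\beta=\beta$ and $\varphi(s)=s$, and then \eqref{eq:np} gives $\tilde\chi=\chi$.

Finally, under \eqref{eq:origin}, equation \eqref{eq:sub} shows that $\pi(x)$ is the limit as $t\to0$ of $g_T(t|x)$ divided by the latency density, which has just been identified.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
In the spirit of \citet{Peterson}, we alter only the survival times of censored individuals. Given $X=x$, write $T=F_T^{-1}(V_1|x)$ and $C=F_C^{-1}(V_2|x)$, where $(V_1,V_2)$ has the law $P_x$ of the copula and $T=\infty$ when $V_1\ge\pi(x)$.

Take three independent variables: $V'$ uniform on $(0,\bar\pi)$, $V''$ uniform on $(\bar\pi,1)$, and $\zeta$ with a smooth density supported in $(1/2,1)$. The variable $V=\eta\zeta V'$ has a density bounded by $2/(\eta\bar\pi)$. Let $P'$ and $P''$ be the laws of $(V',V)$ and $(V'',V)$. With $\mu=(c-1)\bar\pi$, define
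\[
\tilde P_x=P_x-\mu P''+\mu P' .
\]
The density of $\mu P''$ is at most $2(c-1)/\{\eta(1-\bar\pi)\}\le\varepsilon$, so $\tilde P_x$ is a probability measure. Its second margin is uniform. Its first margin is continuous, with distribution function $u\mapsto cu$ on $[0,\bar\pi]$.

Generate $(T,C)$ from $\tilde P_x$ by the same quantile maps as before. The margins are then $cF_T$ and $F_C$, so the incidence is $c\pi$ and the latency is unchanged. Under $P''$ we have $T=\infty$. Under $P'$, either $T=\infty$ or $F_C(T|x)\ge\eta V'>V$. In both cases $C<T$, and $C$ has the same law under $P'$ and $P''$. The law of the observations is therefore unchanged.

The measures $P'$ and $P''$ do not depend on $x$, so the setting is preserved. For $u<\bar\pi$, the new copula satisfies
\[
\tilde\C(cu,w|x)=\C(u,w|x)+\mu\,\Proba(V'\le u,V\le w),
\]
and the last term is smooth on $(0,\bar\pi)\times(0,1)$. The inequalities in A3 follow from \eqref{eq:sub}, because $g_T$ and $g_C$ are unchanged. Hence A1--A3 hold.
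\end{proof}

\end{document}
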